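# A Short Proof of the Variance-Based Rate for Doubly Robust Soft Surrogate Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft surrogate estimators predict the long-term value of a new policy from short on-policy trajectories and long historical ones. Nam et al. (2024) give a finite sample bound with exponential tails for the doubly robust version, using a separate bias theorem and four families of concentration bounds. We show that one algebraic identity and one concentration step suffice once the two datasets are treated as a single list of independent observations. The proof takes half a page. Two coefficients in the printed theorem differ from those derived in its original proof, and two toy examples show that the printed ones are false in general. We prove the corrected theorem under the original assumptions, with smaller constants. A short additional argument removes the number of folds from the logarithm.

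## 1 INTRODUCTION

A policy that uses a new action, such as a new drug, cannot be evaluated from historical data alone, and running it to the end of the horizon may take years. Nam et al. (2024) run it only briefly. They predict each return with a regression fitted on historical data, and correct the predictions with residuals weighted by an estimated density ratio. Their main theorem bounds the error of this cross-fitted estimator by two variance terms, a product of nuisance errors, and four lower-order terms.

The difficulty is that the folds are dependent, since each is used to train the models evaluated on the others. The standard remedy is to compare the estimator with an oracle that knows the nuisance functions. The original proof does this separately in each dataset, which produces four kinds of averages and $2K+2$ events for $K$ folds. The remainders from the two datasets each have a mean of first order in the regression error. These means are carried through the concentration bounds and then recombined by a bias theorem about Riesz representers.

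Our observation is that the datasets never need to be separated. Bernstein's inequality requires neither identically distributed nor centered summands, so the whole remainder of a fold can be treated as one sum. The first-order means cancel inside this sum, and its bias, second moment and range all come from one identity. The bias theorem, the moment function and the separate analyses of the datasets are no longer needed.

The theorem cannot be proved for all parameter values exactly as printed. Its fourth term omits a factor $C_1$, and its last term multiplies the regression error by $C_1H$ where $C_2$ is needed. The correct factors appear in the intermediate steps of the original appendix. Our bound implies the statement with those factors restored in all cases, and the printed statement whenever $C_1\le 2$ and $C_2\le 3C_1H$.

## 2 RELATED WORK

Predicting delayed outcomes from surrogates goes back to Prentice (1989) and was developed by Athey et al. (2019) and Battocchi et al. (2021). Nam et al. (2024) adapt the idea to sequential policies. Theirs is the only earlier proof of this bound that we know.

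The oracle comparison and the conditioning on training folds are standard in double machine learning (Chernozhukov et al., 2018; Kennedy, 2022), and we share both with the original proof. Chernozhukov et al. (2023b) establish the product form of the bias and asymptotic normality under covariate shift. Chernozhukov et al. (2023a) give a finite sample Gaussian approximation whose remainder is polynomial in the inverse failure probability. Lee and Ma (2025) bound the excess risk of doubly robust learning under covariate shift. Closest to our pooling step are Kato et al. (2023), whose asymptotic analysis controls the remainders of both samples together through a conditional variance.

Our concentration tool is the uncentered form of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), and we include its standard proof. The refinement in Theorem 2 adapts the convexity argument of Blum et al. (1999) for cross-validation to data-dependent variances.

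## 3 Problem Setting & Notation

An episode has horizon $H$ and return $G=\sum_{t=0}^H r_t$. Its short-horizon trajectory is $\tau=(s_0,r_0,\dots,s_\ell,r_\ell)$. We write $\mathbb E_e$ and $\mathbb E_b$ for expectation over a fresh episode from the target policy $\pi_e$ and the behavioral policy $\pi_b$, with any fitted function held fixed. The associated $L_2$ norms are $\|\cdot\|_e$ and $\|\cdot\|_b$. The goal is to estimate $V^{\pi_e}=\mathbb E_e[G]$.

The on-policy dataset $\mathcal D_e$ contains $M$ i.i.d. copies of $\tau$ under $\pi_e$. The historical dataset $\mathcal D_b$ contains $N$ i.i.d. copies of $(\tau,G)$ under $\pi_b$. The two datasets are independent. The true regression function is $f(\tau)=\mathbb E_b[G\mid\tau]$. We usually omit the argument $\tau$.

## 4 Assumption

The assumptions are those of Nam et al. (2024).

**Assumption 1.** Rewards are determined by the states visited.

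**Assumption 2** (Soft surrogacy). $\mathbb E_e\big[\sum_{t=\ell}^H r_t\mid\tau\big]=\mathbb E_b\big[\sum_{t=\ell}^H r_t\mid\tau\big]$.

**Assumption 3** (Coverage). The law of $\tau$ under $\pi_e$ has a density $h$ with respect to its law under $\pi_b$.

## 5 Estimators

Independently of the data, divide each dataset into $K\ge2$ equal parts. Fold $k$ consists of the parts $\mathcal D_e^{(k)}$ and $\mathcal D_b^{(k)}$. Let $\hat f^{(k)}$ and $\hat h^{(k)}$ be arbitrary estimates of $f$ and $h$ trained outside fold $k$. Any independent randomness used in training counts as training data. The doubly robust estimator is

$$
\hat V^{\pi_e}_{\rm dr}=\sum_{k=1}^K\Bigg[\frac1M\sum_{\tau\in\mathcal D_e^{(k)}}\hat f^{(k)}(\tau)+\frac1N\sum_{(\tau,G)\in\mathcal D_b^{(k)}}\hat h^{(k)}(\tau)\big(G-\hat f^{(k)}(\tau)\big)\Bigg].
$$

## 6 THEORY

The bound involves the realized, and therefore random, nuisance errors

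$$
\epsilon_e^{(k)}=\|\hat f^{(k)}-f\|_e,\qquad
\epsilon_b^{(k)}=\|\hat f^{(k)}-f\|_b,\qquad
\epsilon_h^{(k)}=\|\hat h^{(k)}-h\|_b .
$$

No convergence rate is assumed for them. Boundedness is meant almost surely, as in the restatement of the theorem in the original appendix.

**Theorem 1** (Variance-Based Rate for DR). *Let Assumptions 1–3 hold. Suppose that $|G|,|f|,|\hat f^{(k)}|\le C_1H$ and $h,|\hat h^{(k)}|\le C_2$ almost surely, where $C_1,C_2>0$. Let $\delta\in(0,1)$ and $L=\log(4K/\delta)$. With probability at least $1-\delta$,*

$$
\begin{aligned}
|\hat V^{\pi_e}_{\rm dr}-V^{\pi_e}|\le{}&\sqrt{\frac{2\,\mathrm{Var}_e(f)\,L}{M}}+\sqrt{\frac{2\,\mathbb E_b[h^2(G-f)^2]\,L}{N}}+\frac1K\sum_{k=1}^K\epsilon_b^{(k)}\epsilon_h^{(k)}\\
&+\frac{C_1HKL}{M}+\max_k\epsilon_e^{(k)}\sqrt{\frac{2KL}{M}}\\
&+\frac{2C_1C_2HKL}{N}+\max_k\big\{2C_1H\epsilon_h^{(k)}+C_2\epsilon_b^{(k)}\big\}\sqrt{\frac{2KL}{N}}.
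\end{aligned}
$$

The first two terms are the sampling error of the oracle, and the third bounds the bias. For fixed $K$ and $\delta$ and consistent nuisance estimates, the other four are of smaller order than $M^{-1/2}+N^{-1/2}$. The full proof is in Appendix A.3.

Terms 1, 2, 3 and 5 are identical to those in Theorem 1 of Nam et al. (2024). Table 1 compares the others.

**Table 1.** Coefficients of the remaining terms.

| Term | Printed statement | Derived in the original appendix | Theorem 1 |
|---|---|---|---|
| 4, times $KL/M$ | $2H$ | $2C_1H$ | $C_1H$ |
| 6, times $KL/N$ | $4C_1C_2H$ | $4C_1C_2H$ | $2C_1C_2H$ |
| 7, inside the maximum | $3C_1H(\epsilon_h+\epsilon_b)$ | $3(C_1H\epsilon_h+C_2\epsilon_b)$ | $2C_1H\epsilon_h+C_2\epsilon_b$ |

**Corollary 1.** *Under the hypotheses of Theorem 1, the bound of Nam et al. holds with the coefficients derived in their appendix. It holds exactly as printed if $C_1\le2$ and $C_2\le3C_1H$.*

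This follows by comparing columns. Section 7 shows that neither correction can be omitted in general.

The next refinement is not needed for Theorem 1 or Corollary 1. Its proof is in Appendix A.4.

**Theorem 2.** *Theorem 1 remains true with $L=\log(4/\delta)$.*

## 7 Toy Examples

Both examples use $H=2$, $\ell=1$, $K=2$ and $\delta=0.01$, so $L=\log 800<7$. The initial and final states are fixed and have reward zero. The only random state is $s_1\in\{0,1\}$. Assumptions 1–3 hold in both examples.

### 7.1 The Fourth Term Needs $C_1$

Take any even $M$, and let $N=1000M$. Under both policies, let $s_1=1$ with probability $1/(50M)$, and let $r_1=1000s_1$. Then $G=f=1000s_1$, $h=1$ and $V^{\pi_e}=20/M$. Use the exact nuisance functions as estimates, with $C_1=500$ and $C_2=1$.

Only terms 1, 4 and 6 of the printed bound are nonzero. Their sum is less than $(530+56+56)/M=642/M$. With probability at least $1-e^{-1/50}>\delta$, some on-policy trajectory has $s_1=1$. The error is then at least $980/M$, so the printed bound fails.

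### 7.2 The Seventh Term Needs $C_2$

Let all rewards be zero, so $G=f=V^{\pi_e}=0$. Let $s_1=1$ with probability $1$ under $\pi_e$ and $1/100$ under $\pi_b$. Take $\hat h^{(k)}=h=100s_1$ and $\hat f^{(k)}=s_1$, with $C_1=1/2$ and $C_2=100$. Then $(\epsilon_e,\epsilon_b,\epsilon_h)=(1,0.1,0)$.

For $M=N=n$, the printed bound is $1.3\sqrt{4L/n}+O(1/n)$. This is below $7/\sqrt n$ for large $n$, whether or not the fourth term is corrected. The estimator equals $1-100\bar s_1$, where $\bar s_1$ is the historical sample mean. Hence $\sqrt n\,\hat V^{\pi_e}_{\rm dr}$ converges in distribution to $\mathcal N(0,99)$, and the printed bound fails with probability above $0.4$ for all large even $n$.

## 8 Discussion & Conclusion

The variance-based rate is Bernstein's inequality applied to $K+1$ pooled sums. Pooling also settles two points of bookkeeping in the original argument. First, a two-sided Bernstein bound costs $2e^{-L}$, so $2K+2$ of them cost $(K+1)\delta/K>\delta$, whereas $K+1$ of them fit within $\delta$. Second, the $1/M$ and $1/N$ terms of the oracle bounds, which are dropped in the last step of the original proof, are included in our terms 4 and 6.

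Like the original, our bound involves unknown variances and nuisance errors. A computable confidence interval would require estimates of these quantities.

## A Theory

### A.1 Implication of the Assumptions

The rewards before time $\ell$ are recorded in $\tau$, so Assumption 2 gives $\mathbb E_e[G\mid\tau]=f$. Together with the definitions of $f$ and $h$, this yields, for every bounded function $g$ of $\tau$,

$$
V^{\pi_e}=\mathbb E_e[f],\qquad \mathbb E_b[gG]=\mathbb E_b[gf],\qquad \mathbb E_e[g]=\mathbb E_b[hg].\tag{1}
$$

### A.2 Bernstein's Inequality

**Lemma 1.** *Let $S=\sum_i X_i$ be a finite sum of independent random variables with $|X_i|\le B$ and $\sum_i\mathbb E X_i^2\le v$. For every $L>0$,*

$$
\mathbb P\big(|S-\mathbb ES|>\sqrt{2Lv}+BL/3\big)\le2e^{-L}.
$$

*Proof.* The case $v=0$ is trivial. Otherwise put $\rho=\sqrt{v/(2L)}$ and $\lambda=1/(\rho+B/3)$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, every $x$ with $|x|\le B$ satisfies

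$$
e^{\lambda x}\le1+\lambda x+\frac{\lambda^2x^2}{2(1-\lambda B/3)}=1+\lambda x+\frac{\lambda x^2}{2\rho}.
$$

Set $x=\pm X_i$, take expectations, use $1+y\le e^y$ and multiply over $i$. This gives

$$
\mathbb E\,e^{\pm\lambda(S-\mathbb ES)}\le e^{\lambda v/(2\rho)}=e^{\lambda L\rho}.\tag{2}
$$

By Markov's inequality, each of $\pm(S-\mathbb ES)$ exceeds $L\rho+L/\lambda=\sqrt{2Lv}+BL/3$ with probability at most $e^{-L}$. ∎

### A.3 Proof of Theorem 1

Put $\Delta_k=\hat f^{(k)}-f$. The identity

$$
\hat h^{(k)}(G-\hat f^{(k)})-h(G-f)=(\hat h^{(k)}-h)(G-\hat f^{(k)})-h\Delta_k\tag{3}
$$

gives $\hat V^{\pi_e}_{\rm dr}-V^{\pi_e}=S_0+S_1+\dots+S_K$. Here $S_0$ runs over all $M+N$ observations and $S_k$ runs over fold $k$, with the following summands.

| Sum | On-policy observation | Historical observation |
|---|---|---|
| $S_0$ | $(f-V^{\pi_e})/M$ | $h(G-f)/N$ |
| $S_k$, $k\ge1$ | $\Delta_k/M$ | $\big[(\hat h^{(k)}-h)(G-\hat f^{(k)})-h\Delta_k\big]/N$ |

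Every entry is at most $B=2C_1H/M+4C_1C_2H/N$ in absolute value. For the last entry, use the left side of (3).

The summands of $S_0$ are independent. By (1), $S_0$ has mean $m_0=0$, and the second moments of its summands add up to

$$
v_0=\frac{\mathrm{Var}_e(f)}{M}+\frac{\mathbb E_b[h^2(G-f)^2]}{N}.
$$

For $k\ge1$, condition on the data used to train $\hat f^{(k)}$ and $\hat h^{(k)}$. The summands of $S_k$ are then independent. By (1), the contributions of $\Delta_k$ and $-h\Delta_k$ to the mean cancel, leaving

$$
m_k=-\frac1K\,\mathbb E_b\big[(\hat h^{(k)}-h)\Delta_k\big].
$$

Cauchy–Schwarz gives $|m_k|\le\epsilon_b^{(k)}\epsilon_h^{(k)}/K$. By the triangle inequality in $L_2$, the second moments of the summands add up to at most

$$
v_k=\frac{(\epsilon_e^{(k)})^2}{KM}+\frac{\big(2C_1H\epsilon_h^{(k)}+C_2\epsilon_b^{(k)}\big)^2}{KN}.
$$

Apply Lemma 1 to each of the $K+1$ sums. For $k\ge1$, apply it conditionally and average over the training data. Outside an event of probability at most $2(K+1)e^{-L}\le\delta$,

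$$
|\hat V^{\pi_e}_{\rm dr}-V^{\pi_e}|\le\sqrt{2Lv_0}+\sum_{k=1}^K|m_k|+K\max_{k\ge1}\sqrt{2Lv_k}+\frac{(K+1)BL}{3}.\tag{4}
$$

The theorem follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$ and $(K+1)/3\le K/2$. ∎

### A.4 Proof of Theorem 2

Keep the notation of A.3, now with $L=\log(4/\delta)$. For $0\le k\le K$, put $Z_k=|S_k-m_k|$ and $\rho_k=\sqrt{v_k/(2L)}$. For $z,\rho\ge0$, define

$$
\phi(z,\rho)=\exp\Big(\frac{z-L\rho}{\rho+B/3}\Big).
$$

By (2), applied conditionally when $k\ge1$, we have $\mathbb E\,\phi(Z_k,\rho_k)\le2$. The case $v_k=0$ is included, since then $\phi(Z_k,\rho_k)=1$ almost surely.

Let $\bar Z=\frac1K\sum_{k\ge1}Z_k$ and $\rho_*=\max_{k\ge1}\rho_k$. The function $\phi$ is convex in $z$ and decreasing in $\rho$. Hence $\phi(\bar Z,\rho_*)\le\frac1K\sum_{k\ge1}\phi(Z_k,\rho_k)$ pointwise, and

$$
\mathbb E\big[\phi(Z_0,\rho_0)+\phi(\bar Z,\rho_*)\big]\le4.
$$

By Markov's inequality, with probability at least $1-\delta$ both terms are at most $e^L$. On this event $Z_0\le2L\rho_0+BL/3$ and $\bar Z\le2L\rho_*+BL/3$. Since the error is at most $Z_0+K\bar Z+\sum_k|m_k|$, inequality (4) holds, and we conclude as in A.3. ∎
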